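# Bayes covariance from optimal log-odds stability in all-vs-all classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A combining method turns the outputs of all pairwise classifiers on $K$ classes into one posterior distribution. Šuch and Barreda constructed a method that is Bayes covariant, meaning that it commutes with changes of priors, and proved it unique for $K=3$ under a symmetry condition. We prove a uniqueness theorem for every $K\ge3$ that assumes neither covariance nor symmetry. Call a method regular if it solves the Bradley–Terry equations whenever they are solvable. Define its condition number as its Lipschitz constant, with input and output measured by the largest change in log-odds. Among all regular methods, the Šuch–Barreda method is the only one with the least condition number, $2-2/K$. We then allow any connected family of classifiers on subsets of classes, each with its own error tolerance. A linear program yields an optimal method that is Bayes covariant. If the program determines the method uniquely, then no other regular method is optimal. For balanced designs with blocks of size $2\le k<K$ and unit tolerances, we find the optimum $2-k/K$ and an exact criterion for uniqueness.

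*Keywords:* Multi-class classification, Bradley–Terry model, Bayes covariance, Combining binary classifiers, Lipschitz retraction

## 1. Introduction

Classifiers for many classes are often assembled from classifiers for two. In the all-vs-all approach, each pair of classes has its own model, and a combining method reconciles the outputs [1–3]. Two practical demands bear on the choice of this method. The binary outputs are imprecise, so their errors should be amplified as little as possible. Class priors may also change, and it should not matter whether they are applied before or after combining.

Šuch and Barreda [4] named the second property Bayes covariance. They constructed a Bayes covariant method, which we call SB, for every number of classes $K\ge3$. For $K=3$ they proved that covariance and a symmetry condition determine it. These hypotheses do not suffice for $K\ge4$, where Saaty's eigenvector method [5] is another solution.

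We show that the first demand, imposed optimally in log-odds, implies the second and restores uniqueness. All our optimality statements concern *regular* methods, which are those that are exact on consistent data. The results are:

- For every $K\ge3$, SB is the unique regular method with the least Lipschitz constant, $2-2/K$. For fixed $K$, nearly optimal regular methods are close to SB (Theorem 1).
- An optimal Bayes covariant method exists for every connected family of classifiers on subsets of classes. If the optimum is unique among methods linear in log-odds, it is unique among all regular methods (Theorem 2).
- For balanced block designs with unit tolerances, we determine the optimum and decide when it is unique (Theorem 3).

In decision analysis, SB is known as the row geometric mean [6]. Its characterizations there require the method to satisfy an algebraic identity, such as power invariance [7], compatibility with geometric averaging [8], or invariance under transformations of triads [9]. Beyond regularity, our hypothesis is a single inequality.

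The closest quantitative result comes from clock synchronization. Lundelius and Lynch [10] proved that averaging minimizes the worst-case error on a complete network, and general networks are treated in [11]. The value $2-2/K$, and the cyclic shifting argument behind it, are from [10], translated to our setting. What is new in Theorem 1 is uniqueness and its quantitative form. As we show, worst-case error alone does not give uniqueness for $K\ge4$.

The passage from Lipschitz retractions to linear projections is due to Lindenstrauss [12]. Minimal projections and their uniqueness *among linear maps* have a large literature; see [13], and [14] for spaces associated with graphs. To our knowledge, the transfer of uniqueness to nonlinear maps in Theorem 2 is new.

## 2. Bradley–Terry model and Bayes covariance

Throughout, $K\ge3$. A matrix $\mathbf R=(r_{ij})$ of pairwise posteriors is *feasible* if $0<r_{ij}<1$ and $r_{ij}+r_{ji}=1$ for $i\ne j$. A *combining method* is any map $M$ from feasible matrices to strictly positive probability vectors. Following [15], it is *regular* if it returns the solution of the Bradley–Terry equations

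$$r_{ij}=\frac{p_i}{p_i+p_j}\qquad(i\ne j)$$

whenever one exists.

A change of priors by factors $\mathbf q>0$ multiplies both $r_{ij}/r_{ji}$ and $p_i/p_j$ by $q_i/q_j$. A method is *Bayes covariant* if it commutes with this action. It is *symmetric* if it commutes with relabeling of the classes.

We use the coordinates $s_{ij}=\log(r_{ij}/r_{ji})$ and $s_{ii}=0$, whose sign is opposite to that in [4]. The feasible matrices then form the space $F$ of skew-symmetric matrices. A posterior is represented by $\log\mathbf p$ in the space $V$ of vectors in $\mathbb R^K$ modulo constant vectors.

Put $(\partial x)_{ij}=x_i-x_j$ for $x\in V$. The Bradley–Terry manifold is the subspace $B=\partial V$. A method becomes a map $u:F\to V$, and regularity and Bayes covariance read, respectively,

$$u(\partial x)=x,\qquad u(s+\partial x)=u(s)+x\qquad(x\in V,\ s\in F).\tag{1}$$

The SB method is orthogonal projection onto $B$ followed by $\partial^{-1}$, that is,

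$$u^{\rm SB}_i(s)=\frac1K\sum_j s_{ij}.\tag{2}$$

It is regular, symmetric and Bayes covariant.

## 3. Stability of a combining method

After a change of priors, any two classes may become the leading candidates. We therefore measure errors by the largest change in the log-odds of a pair:

$$\|s\|=\max_{i,j}|s_{ij}|,\qquad \|x\|=\max_{i,j}(x_i-x_j).$$

The second norm induces Hilbert's projective metric on posteriors. The *condition number* of a method is

$$\kappa(u)=\sup_{s\ne s'}\frac{\|u(s)-u(s')\|}{\|s-s'\|}.\tag{3}$$

For a linear order of the classes, define its *order matrix* $T\in F$ by $T_{ij}=1$ when $i$ precedes $j$. From (2),

$$u^{\rm SB}_i(s)-u^{\rm SB}_j(s)=\frac1K\Big(2s_{ij}+\sum_{m\ne i,j}(s_{im}+s_{mj})\Big)\le\Big(2-\frac2K\Big)\|s\|.\tag{4}$$

Equality holds for any order matrix with $i$ first and $j$ last. Hence $\kappa(u^{\rm SB})=2-2/K$.

No larger bound on $\kappa$ can give uniqueness for $K\ge4$, even together with covariance and symmetry.

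**Proposition 1.** *For $K\ge4$ and $\eta>0$, there is an infinite-dimensional family of regular, symmetric, Bayes covariant methods with $\kappa\le2-2/K+\eta$.*

**Proof.** The residual $\bar s=s-\partial u^{\rm SB}(s)$ is linear in $s$, vanishes on $B$, and satisfies $\|\bar s\|\le3\|s\|$. Let $\theta$ be a bounded odd function with Lipschitz constant at most $\eta/(6K)$, and put

$$u_i(s)=u_i^{\rm SB}(s)+\sum_j\theta(\bar s_{ij}).$$

This method is symmetric and satisfies (1). Each coordinate of the added term is $\eta/2$-Lipschitz, which gives the bound on $\kappa$.

Take $s_{12}=2t$, $s_{13}=s_{14}=-t$ and $s_{23}=s_{24}=t$, with all other entries above the diagonal zero. The row sums vanish, so $\bar s=s$ and $u_1(s)-u_3(s)=\theta(2t)-2\theta(t)$. A bounded function with $\theta(2t)=2\theta(t)$ for all $t$ is zero. Thus distinct functions $\theta$ give distinct methods. □

## 4. Uniqueness for any number of classes

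The $K$ cyclic rotations of a linear order have order matrices that differ only by a change of priors. Consequently, a point $s+\varepsilon T$ can be approached from the orbit $s+B$ along $K$ directions, each extremal in (4). An optimal method that agrees with SB on the orbit has only one possible value at that point. Repeating this step carries the agreement from $B$ to all of $F$.

**Theorem 1.** *Let $K\ge3$ and let $u$ be a regular combining method. Then $\kappa(u)\ge2-2/K$, with equality if and only if $u=u^{\rm SB}$. In particular, a regular method attaining this bound is Bayes covariant and symmetric. More generally, if $\kappa(u)\le2-2/K+\eta$, then*

$$\|u(s)-u^{\rm SB}(s)\|\le K^{K(K-1)}\,\eta\,\operatorname{dist}(s,B)\qquad(s\in F).\tag{5}$$

**Proof.** We may assume that $\kappa(u)$ is finite and that $\eta=\kappa(u)-(2-2/K)$, with no assumption yet on its sign. Put

$$g=u-u^{\rm SB},\qquad\delta(s)=\sup_{b\in B}\|g(s+b)\|.$$

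Regularity gives $\delta(0)=0$.

Let $T$ be an order matrix, and label the classes so that its order is $1,\dots,K$. For $1\le m\le K$, let $x^m$ be the indicator vector of $\{1,\dots,m\}$. Then $T^m=T-2\partial x^m$ is the order matrix of $m+1,\dots,K,1,\dots,m$. Reading indices modulo $K$, its first class is $m+1$ and its last is $m$.

For $s\in F$ and $\varepsilon\ge0$ we have

$$s+\varepsilon T=(s+2\varepsilon\,\partial x^m)+\varepsilon T^m.$$

Adding $\varepsilon T^m$ to the argument increases $u_{m+1}-u_m$ by at most $\kappa(u)\varepsilon$. By (4), it increases $u^{\rm SB}_{m+1}-u^{\rm SB}_m$ by exactly $(2-2/K)\varepsilon$. Therefore

$$(g_{m+1}-g_m)(s+\varepsilon T)\le\delta(s)+\eta\varepsilon\qquad(1\le m\le K).\tag{6}$$

The left sides sum to zero. Taking $s=0$ and $\varepsilon=1$ shows that $\eta\ge0$, which is the lower bound.

Every difference $g_i-g_j$ is a sum of at most $K-1$ of the cyclic differences in (6). The right side of (6) does not change when $s$ moves within $s+B$. It follows that, for every order matrix $T$,

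$$\delta(s+\varepsilon T)\le(K-1)\big(\delta(s)+\eta\varepsilon\big).\tag{7}$$

Given $i\ne j$, let $T$ be the matrix of an order in which $i$ immediately precedes $j$. Let $T'$ be obtained by swapping these two classes and then reversing the whole order. Then $(T+T')/2$ has entry $1$ at $(i,j)$, entry $-1$ at $(j,i)$, and zeros elsewhere. Hence every $s$ with $\|s\|=\rho$ is a sum of $K(K-1)$ terms $\varepsilon T$ with $0\le\varepsilon\le\rho$.

By (7), adding one such term multiplies $\delta+\eta\rho$ by at most $K$. Starting from $\delta(0)=0$, we obtain $\delta(s)\le K^{K(K-1)}\eta\|s\|$. Since $\delta$ is constant on $s+B$, we may replace $\|s\|$ by $\operatorname{dist}(s,B)$. This proves (5), and $\eta=0$ gives uniqueness. □

Scaling $\theta$ in Proposition 1 shows that the linear dependence on $\eta$ in (5) is best possible for $K\ge4$.

It matters that (3) compares arbitrary pairs of inputs. The worst-case error criterion corresponding to [10] asks only that

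$$\|u(s)-x\|\le(2-2/K)\|s-\partial x\|\qquad(s\in F,\ x\in V).\tag{8}$$

By (4), SB attains equality in (8) only if, for some $i\ne j$, the number $s_{im}+s_{mj}-s_{ij}$ is the same for all $m\ne i,j$. For $K\ge4$ this fails at a generic $s$. At such a point the slack in (8) is positive, is continuous in $x$, and tends to infinity with $\|x\|$. It therefore has a positive minimum, and the value at $s$ can be changed without violating (8).

## 5. A general optimally stable combining method

We now allow some pairs to be missing, some classifiers to be less precise than others, and a classifier to handle more than two classes.

A *design* is a finite family of *blocks* $A\subseteq\{1,\dots,K\}$ with $|A|\ge2$, each with a *tolerance* $\tau_A>0$. It is *connected* if any two classes are linked by a chain of overlapping blocks. The classifier for $A$ reports a positive distribution on $A$. Its logarithm $s_A$ lies in $V_A$, the space $\mathbb R^A$ modulo constants, normed in the same way as $V$. Put

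$$F=\bigoplus_A V_A,\qquad\|s\|=\max_A\frac{\|s_A\|}{\tau_A},\qquad\partial x=(x|_A)_A,\qquad B=\partial V.$$

For a connected design, $\partial$ is injective. Regularity, Bayes covariance and the condition number are defined by (1) and (3). The design of all pairs with unit tolerances gives the previous setting.

Call a method *log-linear* if it is a linear map $L:F\to V$ with $L\partial=\mathrm{id}$. Such a method is regular and Bayes covariant. It can be written as

$$(Ls)_i=\sum_A\langle f_{Ai},s_A\rangle,$$

where each $f_{Ai}\in\mathbb R^K$ is supported in $A$ and has coordinate sum zero. The dual norm of such a vector on $V_A$ is half its $\ell_1$ norm. With $e_i$ denoting the unit vectors, regularity and the condition number are therefore expressed by

$$\sum_A(f_{Ai}-f_{Aj})=e_i-e_j,\qquad\kappa(L)=\max_{i\ne j}\sum_A\frac{\tau_A}{2}\|f_{Ai}-f_{Aj}\|_1.\tag{9}$$

Minimizing $\kappa(L)$ is thus a linear program of size polynomial in $K$ and the number of blocks.

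Order matrices are no longer available, so we need another way to control nonlinear methods. We average a method over changes of priors, using a nonnegative kernel with bounded spectrum. Nonnegativity preserves the bound on $\kappa$, while the bounded spectrum controls derivatives along $B$.

**Theorem 2.** *Consider any connected design with any positive tolerances.*

*(a) The least condition number of a regular method is attained by a log-linear, and hence Bayes covariant, method.*

*(b) If exactly one log-linear method attains it, then no other regular method does.*

**Proof.** Let $L$ minimize $\kappa$ among log-linear methods. It exists because these methods form a nonempty finite-dimensional affine space, on which $\kappa$ is the operator norm. Let $u$ be regular with $\kappa(u)<\infty$. The map $g=u-L$ has a finite Lipschitz constant $G$ and vanishes on $B$. Thus $\|g(s)\|\le G\operatorname{dist}(s,B)$.

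*Averaging.* Identify $B$ with $\mathbb R^{K-1}$. Choose a nonzero Schwartz function $\psi$ whose Fourier transform has compact support, and put $\varphi=|\psi|^2/\int|\psi|^2$. Then $\varphi$ is a probability density whose Fourier transform also has compact support. Choose a real Schwartz function $\chi$ whose Fourier transform equals $1$ on that support, so that $\chi*\varphi=\varphi$.

For $\omega>0$ put $\varphi_\omega(b)=\omega^{K-1}\varphi(\omega b)$, and define $\chi_\omega$ likewise. Let

$$h(s)=\int_B\varphi_\omega(b)\,g(s-b)\,db,\qquad\mu(\rho)=\sup\{\|h(s)\|:\operatorname{dist}(s,B)\le\rho\}.$$

Then $\mu(\rho)\le G\rho$.

The map $L+h$ is an average of the maps $s\mapsto u(s-b)+Lb$, so it is $\kappa(u)$-Lipschitz. By Rademacher's theorem, $h$ is differentiable almost everywhere. At each point of differentiability,

$$\|L+Dh(s)\|\le\kappa(u).\tag{10}$$

On each orbit $s+B$ the map $g$ is bounded, so $h=\chi_\omega*h$ there. Differentiating the kernel, as in the usual proof of Bernstein's inequality, gives

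$$\|Dh(s)|_B\|\le C_1\omega\,\mu(\rho)\qquad\text{if }\operatorname{dist}(s,B)\le\rho.\tag{11}$$

Here $C_1$ is the largest $L^1$ norm of a derivative of $\chi$ along a unit vector of $B$.

*Part (a).* This is a form of Lindenstrauss's averaging argument [12]. For each $\omega$, choose a point $s$ of differentiability within distance $1$ of $B$. By (10), the maps $L+Dh(s)$ have a limit point $L'$ as $\omega\to0$, and $\|L'\|\le\kappa(u)$. By (11) and $\mu(1)\le G$, the map $L'$ agrees with $L$ on $B$. It is therefore log-linear, and $\kappa(L)\le\kappa(L')\le\kappa(u)$.

*Part (b).* Suppose that $L$ is the only optimal log-linear method and that $\kappa(u)=\kappa(L)$. We first show, by a standard polyhedral argument, that some $C_2>0$ satisfies

$$\|H\|\le C_2\|H|_B\|\quad\text{for all linear }H:F\to V\text{ with }\|L+H\|\le\|L\|.\tag{12}$$

The unit balls of $F$ and $V$ are polytopes, so the operator norm is the maximum of finitely many linear functionals. Call such a functional active if it attains this maximum at $L$. Let $\mathcal C$ be the closed cone on which all active functionals are nonpositive. It contains every $H$ considered in (12).

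If $H\in\mathcal C$ and $H|_B=0$, then $L+tH$ is an optimal log-linear method for small $t>0$, and so $H=0$. By compactness, $\|H|_B\|$ is bounded away from zero on the unit vectors of $\mathcal C$. This proves (12).

Now fix $\omega$ and put $\Lambda=C_1C_2\omega$. By (10), (12) and (11),

$$\|Dh(s)\|\le\Lambda\mu(\rho)\qquad\text{for almost every }s\text{ with }\operatorname{dist}(s,B)<\rho.$$

This region is open and convex, and $h$ is Lipschitz. Hence $h$ is $\Lambda\mu(\rho)$-Lipschitz on its closure.

Let $\rho'\ge0$ and $\rho=\rho'+1/(2\Lambda)$. A point within distance $\rho$ of $B$ can be brought within distance $\rho'$ by a move of length at most $1/(2\Lambda)$. Consequently

$$\mu(\rho)\le\mu(\rho')+\tfrac12\mu(\rho).$$

Since $\mu$ is finite and $\mu(0)=0$, induction gives $\mu(n/(2\Lambda))=0$ for all $n$. Thus $h=0$ for every $\omega$. Finally,

$$\|g(s)\|=\|g(s)-h(s)\|\le\frac G\omega\int_B\varphi(b)\|b\|\,db.$$

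Letting $\omega\to\infty$ gives $g=0$, that is, $u=L$. □

The proof uses only that $F$ and $V$ are finite-dimensional real spaces whose unit balls are polytopes, and that $\partial$ is linear and injective. Taking $\partial$ to be an inclusion gives a statement of independent interest.

**Corollary.** *In a finite-dimensional real normed space whose unit ball is a polytope, suppose a subspace has a unique linear projection of least norm. Then that projection is the unique retraction onto the subspace with least Lipschitz constant.*

## 6. Balanced designs

A design is *balanced* if all blocks have the same size $k$, with $2\le k<K$, and each pair of classes lies in exactly $\lambda\ge1$ blocks. Examples are the family of all $k$-element subsets and the lines of a finite projective plane. The natural extension of (2) is

$$u_i(s)=\frac1{\lambda K}\sum_{A\ni i}\ \sum_{m\in A}\big(s_A(i)-s_A(m)\big).\tag{13}$$

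By Theorem 2, it suffices to compare (13) with log-linear methods. We do so by a trace argument of the Chalmers–Metcalf type (see [13]).

**Theorem 3.** *For a balanced design with unit tolerances, the least condition number of a regular method is $2-k/K$. It is attained by the Bayes covariant method (13). This is the only optimal regular method if and only if the system*

$$\sum_{A\ni i,j}z_A(j)=0,\qquad\sum_{A\ni i,j}\ \sum_{m\in A}z_A(m)=0\qquad(i\ne j)\tag{14}$$

*in the real unknowns $z_A(m)$, $m\in A$, has only the zero solution. In particular, uniqueness holds if $\lambda=1$ or if there are exactly $K$ blocks.*

**Proof.** *A family of methods.* For weights $a_A(m)\ge0$, $m\in A$, put

$$(L^as)_i=\sum_{A\ni i}\sum_{m\in A}a_A(m)\big(s_A(i)-s_A(m)\big),$$

$$\gamma_A=\sum_{m\in A}a_A(m),\qquad\Gamma_{ij}=\sum_{A\ni i,j}\gamma_A.$$

Regularity means that $(L^a\partial x)_i=x_i-\sum_jc_jx_j$ for some vector $c$ independent of $i$. Comparing coefficients, this is equivalent to

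$$\sum_{A\ni i,j}a_A(j)=c_j\quad(i\ne j),\qquad\sum_jc_j=1.\tag{15}$$

When (15) holds, we have

$$\sum_{A\ni i}\big(\gamma_A-a_A(i)\big)=1-c_i,\qquad\sum_{A\ni i,j}\big(\gamma_A-a_A(i)\big)=\Gamma_{ij}-c_i.\tag{16}$$

Consider the sum in the second formula of (9) for a pair $i,j$. A block containing both classes contributes $\gamma_A$. A block containing $i$ but not $j$ contributes $\gamma_A-a_A(i)$, and by (16) these contributions total $1-\Gamma_{ij}$. The same holds with $i$ and $j$ exchanged. The whole sum is therefore $2-\Gamma_{ij}$.

The constant weights $1/(\lambda K)$ satisfy (15) and give $\Gamma_{ij}=k/K$. Hence (13) is log-linear, with condition number $2-k/K$.

*Lower bound.* Let $L$ be log-linear. Fix a block $A$ and a pair $i\ne j$, and put $v=f_{Ai}-f_{Aj}$. Since $v$ has sum zero,

$$\tfrac12\|v\|_1\ge\begin{cases}\tfrac12\big(v(i)-v(j)\big)&\text{if }i,j\in A,\\ v(i)&\text{if }i\in A,\ j\notin A,\\ 0&\text{if }i,j\notin A.\end{cases}\tag{17}$$

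Equality forces, respectively, that $v$ vanishes outside $\{i,j\}$, that $v(m)\le0$ for $m\ne i$, and that $v=0$.

Let $t_A=\sum_{i\in A}f_{Ai}(i)$ and sum (17) over unordered pairs. Because each $f_{Ai}$ has sum zero on $A$, the first case contributes $\frac12\big((k-1)t_A+t_A\big)$ and the second contributes $(K-k)t_A$.

By (9), $\sum_Af_{Ai}=e_i-c$ for a vector $c$ independent of $i$, whose coordinates must sum to $1$. Taking the trace gives $\sum_At_A=K-1$. Therefore

$$\binom K2\kappa(L)\ge\sum_{i<j}\sum_A\tfrac12\|f_{Ai}-f_{Aj}\|_1\ge\Big(K-\frac k2\Big)(K-1).\tag{18}$$

Thus $\kappa(L)\ge2-k/K$. Theorem 2(a) extends this bound to all regular methods.

*Equality.* If $L$ is optimal, all the inequalities (17) and (18) are equalities. For each block $A$, the vectors $f_{Aj}$ with $j\notin A$ then coincide. Subtracting this common vector from every $f_{Ai}$ does not change $L$ as a map into $V$, so we may assume it is zero.

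For $m\in A$, the first two equality conditions in (17) now show that $f_{Ai}(m)$ has the same nonpositive value for all $i\in A\setminus\{m\}$. Call this value $-a_A(m)$. Since $f_{Ai}$ has sum zero, $L=L^a$.

Equality in (18) gives $\Gamma_{ij}=k/K$ for all pairs. Summing the second identity of (16) over $j\ne i$ and using the first, we obtain

$$(k-1)(1-c_i)=(K-1)\Big(\frac kK-c_i\Big).$$

As $k<K$, this forces $c_i=1/K$.

The optimal log-linear methods are therefore exactly the maps $L^a$ with $a=1/(\lambda K)+z\ge0$ and $z$ a solution of (14). Distinct weights give distinct methods, because $L$ determines $f_{Ai}-f_{Aj}$ for $i\in A$ and $j\notin A$. Any nonzero solution $z$ can be scaled so that $a\ge0$. The criterion now follows from Theorem 2(b).

*The two special cases.* Let $z$ solve (14). Fix $j$ and put $y=\sum_{A\ni j}z_A(j)\mathbf 1_A$. By (14), $y(i)=0$ for $i\ne j$. The coordinate sum of $y$ also equals $k\,y(j)$, so $y=0$. It thus suffices to show that the indicator vectors of the blocks through $j$ are linearly independent.

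For $\lambda=1$, these blocks are disjoint apart from $j$, which gives independence. If there are $K$ blocks, the square incidence matrix $\mathbf N$, with rows indexed by classes, satisfies $\mathbf N\mathbf N'=(\nu-\lambda)\mathbf I+\lambda\mathbf 1\mathbf 1'$. Here $\nu=\lambda(K-1)/(k-1)>\lambda$, so $\mathbf N$ is invertible. □

The case $k=2$, $\lambda=1$ gives a second proof of uniqueness in Theorem 1. Uniqueness can fail for other designs. With all 35 triples of seven classes, the optimum $11/7$ is also attained by applying (13) to the seven lines of a Fano plane and ignoring the remaining triples.

## 7. Comparison with earlier combining methods

We return to the all-vs-all setting and use the abbreviations of [4]. HT is the method of Hastie and Tibshirani [1], taken with equal weights. WLW1 and WLW2 are the methods of Wu, Lin and Weng [2], and PKPD is the method of Price et al. [3]. All four are regular. Whereas SB has condition number below $2$ for every $K$, three of them have condition numbers that grow without bound.

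**Theorem 4.** *For every $K\ge3$,*

$$\kappa({\rm HT})\ge K-1,\qquad\kappa({\rm WLW1}),\ \kappa({\rm WLW2})\ge\sum_{m=1}^{K-1}\frac1m,\qquad\kappa({\rm PKPD})=2.$$

**Proof.** Put $d_{ij}=r_{ij}-p_i/(p_i+p_j)$. HT solves $\sum_{j\ne i}d_{ij}=0$ for all $i$, and WLW1 solves $\sum_{j\ne i}(p_i+p_j)d_{ij}=0$. WLW2 minimizes $\sum_{i\ne j}(p_i+p_j)^2d_{ij}^2$ over the simplex.

At a point of $B$ with posterior $\mathbf p$, all $d_{ij}$ vanish. Let $T$ be the order matrix of $1,\dots,K$. Linearizing the equations, or the stationarity conditions for WLW2, shows that the derivative $y\in V$ of the method in direction $T$ satisfies

$$\sum_{j\ne i}w_{ij}(T_{ij}-y_i+y_j)=0\qquad(1\le i\le K).\tag{19}$$

For the three methods, respectively,

$$w_{ij}=\frac{p_ip_j}{(p_i+p_j)^2},\qquad\frac{p_ip_j}{p_i+p_j},\qquad\Big(\frac{p_ip_j}{p_i+p_j}\Big)^2.$$

The weights are positive, so (19) is nonsingular on $V$ and the implicit function theorem justifies the differentiation. Since $\|T\|=1$, we have $\kappa\ge y_1-y_K$.

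Summing (19) over $i\le m$ gives

$$\sum_{i\le m<j}\frac{w_{ij}}{w_{m,m+1}}(1-y_i+y_j)=0\qquad(1\le m<K).$$

Take $p_i\propto t^i$ and let $t\to0$. For HT, the limiting equations are $y_{m+1}=y_m-1$. For WLW1 and WLW2, they are $y_{m+1}=\bar y_m-1$, where $\bar y_m$ is the mean of $y_1,\dots,y_m$. Both limiting systems are nonsingular on $V$, so the solutions converge.

In the first case $y_1-y_K=K-1$. In the second case $\bar y_{m+1}=\bar y_m-1/(m+1)$, which gives $y_1-y_K=\sum_{m<K}1/m$.

PKPD is given by $u_i(s)=-\log\sum_je^{-s_{ij}}$. Each coordinate is $1$-Lipschitz, so $\kappa\le2$. At a point of $B$, its derivative in direction $T$ is $y_i=\sum_jp_jT_{ij}$. Hence $y_1-y_K=2-p_1-p_K$, which can be arbitrarily close to $2$. □

## 8. Practical considerations

Suppose each classifier in a balanced design reports log-odds within $\varepsilon$ of those of a true posterior. Then (13) recovers all log-odds within $(2-k/K)\varepsilon$, and the guarantee survives any later change of priors. For another connected design, the linear program (9) is solved once. Each prediction then costs one matrix–vector product in logarithmic coordinates.

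The choice of scale is essential. Near $r_{ij}=0$ or $1$, a small change in probability is a large change in log-odds. Our results therefore do not remove the sensitivity of SB near the boundary reported in [4, Section 7].

The condition number also treats likely and unlikely classes alike, and the lower bounds in Theorem 4 come from very uneven posteriors. This is appropriate when priors may change substantially. It does not rank the methods by average accuracy under fixed priors, and we make no empirical claim.

## 9. Conclusion

For every $K\ge3$, regularity and optimal stability in log-odds determine a single all-vs-all combining method, namely SB. Bayes covariance and symmetry follow as consequences. For $K\ge4$, any relaxation of the stability bound admits infinitely many symmetric Bayes covariant methods.

For all connected designs, Bayes covariance costs nothing in condition number, and uniqueness of the optimal regular method reduces to a linear program. We leave open whether the constant in (5) can be replaced by a polynomial in $K$.

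## References

[1] T. Hastie, R. Tibshirani, Classification by pairwise coupling, Ann. Stat. 26 (2) (1998) 451–471.

[2] T.-F. Wu, C.-J. Lin, R.C. Weng, Probability estimates for multi-class classification by pairwise coupling, J. Mach. Learn. Res. 5 (2004) 975–1005.

[3] D. Price, S. Knerr, L. Personnaz, G. Dreyfus, Pairwise neural network classifiers with probabilistic outputs, in: Advances in Neural Information Processing Systems, vol. 7, MIT Press, 1995, pp. 1109–1116.

[4] O. Šuch, S. Barreda, Bayes covariant multi-class classification, Pattern Recognit. Lett. (2016), doi:10.1016/j.patrec.2016.08.014.

[5] T.L. Saaty, The Analytic Hierarchy Process, McGraw-Hill, New York, 1980.

[6] G. Crawford, C. Williams, A note on the analysis of subjective judgment matrices, J. Math. Psychol. 29 (4) (1985) 387–405.

[7] J. Fichtner, Some thoughts about the mathematics of the Analytic Hierarchy Process, Technical report, Universität der Bundeswehr München, 1984.

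[8] J. Barzilai, W.D. Cook, B. Golany, Consistent weights for judgements matrices of the relative importance of alternatives, Oper. Res. Lett. 6 (3) (1987) 131–134.

[9] L. Csató, A characterization of the Logarithmic Least Squares Method, arXiv:1704.05321.

[10] J. Lundelius, N. Lynch, An upper and lower bound for clock synchronization, Inf. Control 62 (1984) 190–204.

[11] J.Y. Halpern, N. Megiddo, A.A. Munshi, Optimal precision in the presence of uncertainty, J. Complexity 1 (1985) 170–196.

[12] J. Lindenstrauss, On nonlinear projections in Banach spaces, Michigan Math. J. 11 (1964) 263–287.

[13] T. Kobos, G. Lewicki, On the dimension of the set of minimal projections, arXiv:2211.14008.

[14] S.J. Dilworth, D. Kutzarova, M.I. Ostrovskii, Cycle spaces: invariant projections and applications to transportation cost, arXiv:2305.12582.

[15] O. Šuch, P. Tarábek, K. Bachratá, A. Tinajová, Pairwise coupling of convolutional neural networks for better explicability of classification systems, arXiv:1911.03645.
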